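# An Intermediate Phase of a Thermal Cluster State and a Qubit Code with No Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dephased thermal cluster state has a finite Markov length at high temperature, and it can carry logical information reliably at low temperature. We prove that an entire phase can lie between these regimes. We construct a two-dimensional, translation-invariant, geometrically local qubit stabilizer code with growing distance that has no sharp threshold under independent bit flips. Over an interval of noise rates, the optimal error probability of one logical bit stays bounded away from both $0$ and $1/2$ as the system grows. Over the corresponding interval of temperatures, the associated dephased cluster state has an infinite Markov length: on an $L\times L$ torus, the conditional mutual information (CMI) across a buffer of width $L/4$ is at least of order $L^{-2}$. The Hamiltonian has no thermodynamic transition. The construction needs a very large constant number of qubits per unit cell and a small constant noise rate. It does not apply to the ordinary toric code.

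---

Local noise can create conditional correlations at distances that ordinary correlations never reach. Their decay length, the Markov length, has become a standard diagnostic of mixed-state phases [1]. Zhang and Gopalakrishnan [2] proved that it is finite for a large class of decohered high-temperature commuting Gibbs states, and this has since been extended to non-commuting Hamiltonians [3]. They also proved that fault-tolerant cluster states have long-range CMI at low temperature. Their two bounds leave open what happens in between.

Heating a cluster state is equivalent to applying independent Pauli errors [4], so this is also a question about error correction. The usual picture has one critical point, at which a logical bit passes from perfectly recoverable to completely lost and the Markov length diverges [1,5,6]. For block decoding of classical linear codes, such a jump is a theorem: growing distance forces a sharp threshold [7]. The rigorous results on the Markov length of noisy stabilizer states in Refs. [8,9] cover weak or strong noise. Extended critical phases have been proposed for qudit codes and for heralded or coherent noise [10–13], but to our knowledge not for independent bit flips on qubits.

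Here we show that the usual picture can fail even for this simplest noise, already in two dimensions. The reason is that sparse binary errors can imitate integer-valued currents. The imitation occasionally fails, and we choose the currents so that these failures can be corrected at every scale.

*Definitions.*—For a CSS code, a bit-flip pattern $E$ produces a syndrome $s(E)$. A logical $Z$ operator defines a bit $\ell(E)$, which records whether $E$ flips that operator. Let $\epsilon(p)\le 1/2$ be the smallest probability of guessing $\ell$ wrongly from $s$ when each qubit flips independently with probability $p$. The bit has a *sharp threshold* if, for every $\eta>0$, the length of the interval on which $\eta\le\epsilon\le 1/2-\eta$ tends to zero as the code grows. We follow a single bit, so the trivial possibility that different bits have different thresholds plays no role.

The CMI is $I(A:C|B)=S(AB)+S(BC)-S(B)-S(ABC)$, measured in nats. A family of states has a *finite Markov length* if $I(A:C|B)\le \mathrm{poly}(L)\,e^{-d/\xi}$ whenever $A$ is a ball, $B$ is a surrounding buffer of width $d$, and $C$ is the rest of the system. Here $AB$ must not wrap around the torus, and $\xi$ must be independent of the system size $L$.

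*An Example with Integer-Valued Errors.*—The following heuristic motivates the construction. Put independent integer currents of mean zero and variance $\sigma^2$ on the edges of an $L_1\times L_2$ torus. An observer sees their divergence and wants the total current $w$ through a vertical cut. The divergence determines the differences between the currents through all vertical cuts. The observer therefore knows $w-\zeta$, where $\zeta$ is the average over the $L_1$ cuts. The variance of $\zeta$ is $\sigma^2L_2/L_1$, which depends on the shape of the torus but not on its size. This suggests that partial information about the parity of $w$ persists at all sizes.

Two effects can spoil this. If $\sigma$ is small, the discreteness of the currents lets the observer find $w$ exactly. If the divergence is occasionally misread by an even integer, these mistakes can erase all information about $w$. The clock-model analysis [10,14] indicates that no value of $\sigma$ avoids both effects when a single current is protected only modulo two.

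*A Qubit Code with No Sharp Threshold.*—Currents with many components avoid this obstruction.

**Theorem 1.** (Informal) *There is a two-dimensional, translation-invariant, geometrically local qubit CSS code with a large constant unit cell and distance at least $L$, and an interval $[p_-,p_+]$ of small noise rates, with the following property. For some logical bit and some $c>0$, on all large $L\times L$ tori,*
$$c\le \epsilon(p)\le \tfrac12-c\qquad\text{for every } p\in[p_-,p_+].$$
*The code can be chosen to make $p_+/p_-$ arbitrarily large.*

The constant $c$ is tiny, but the dependence on shape is large. At the same noise rate, the error probability is below $1\%$ for one fixed aspect ratio and above $49\%$ for another, at all large sizes.

The proof, given in Appendix A, has three steps.

1. Each bit flip deposits tokens at the two ends of an edge, and each token toggles one of $N$ checks. When $N$ is large, tokens rarely collide. Counting violated checks then reveals the divergence of a current valued in a lattice $\Lambda\subset\mathbb R^r$, up to rare mistakes in $2\Lambda$.
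2. We take $\Lambda$ self-dual, with $r$ large and all nonzero vectors of length at least of order $\sqrt r$. A mistake is then large compared with the noise in any one direction. A multiscale decoder removes the mistakes, so some logical information survives.
3. We apply the same decoder to the Fourier-conjugate variables. Its success shows that some logical uncertainty also survives.

The idea of stabilizing a critical theory with a self-dual lattice that has no short vectors comes from work on "perfect metals" [15].

*Infinite Markov Length at Intermediate Temperatures.*—Form a bipartite graph by joining each qubit of the code to one ancilla for every $X$ check that contains it. The cluster Hamiltonian of this graph is
$$H=-\sum_q X_q\prod_{q'\sim q}Z_{q'}.\tag{1}$$
It is commuting, translation invariant and of finite range. Its partition function is that of independent spins, so it has no thermodynamic transition. Let $\rho_\beta$ be its Gibbs state, and let $\mathcal B$ completely dephase every qubit in the $X$ basis.

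**Theorem 2.** (Informal) *For the cluster Hamiltonian built from the code of Theorem 1, there is an interval of inverse temperatures throughout which $\mathcal B[\rho_\beta]$ has an infinite Markov length. On a large $L\times L$ torus, some qubit $A$ with a buffer $B$ of width $L/4$ satisfies $I(A:C|B)\ge c/L^2$. In addition, two parallel rows at distance $\lfloor L/2\rfloor$ have CMI at least $c$, conditioned on everything else.*

We prove this in Appendix B. When a bit is only partly recoverable, the decoder's confidence in the true value must fluctuate. Some qubit then has influence at least of order $L^{-2}$ on that confidence, and this influence lower-bounds the CMI.

*Discussion.*—The high-temperature theorem of Ref. [2] applies to $\mathcal B[\rho_\beta]$. At low temperature, the threshold theorem for codes with bounded check weight and degree gives a vanishing logical error [16]. Our results place a third phase between these two. It needs no fine tuning of the coefficients in Eq. (1), because Theorem 1 holds for arbitrary qubit-dependent rates in $[p_-,p_+]$.

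It follows that locality, translation invariance, growing distance and independent Pauli noise together do not imply a sharp threshold. A proof of sharpness for a particular qubit code must use more of its structure. We have not decided the question for the ordinary toric code or the usual three-dimensional cluster state. We also have no matching upper bound on the CMI, and we do not know how small the unit cell can be.

## Appendix A: Absence of a Sharp Threshold

We work on the torus $\mathbb Z_{L_1}\times\mathbb Z_{L_2}$. All limits are taken as $L_1,L_2\to\infty$ with $L_1/L_2\to\varrho\in(0,\infty)$.

**Theorem A.1.** *For every $D>1$ there are constants $0<p_-<p_+<1/2$ with $p_+\ge Dp_-$, a constant $c_0<\infty$, and a translation-invariant qubit CSS code with the following properties. It has a fixed number of qubits per edge, each check acts on the edges of one star or one plaquette, and its distance is at least $\min(L_1,L_2)$. If the qubits flip independently with any rates in $[p_-,p_+]$, then one logical bit satisfies, for every $\varrho$,*
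$$\liminf\,(1-2\epsilon)\ge e^{-c_0/\varrho},\qquad \liminf\, 4\epsilon(1-\epsilon)\ge e^{-c_0\varrho}.\tag{A1}$$

### 1. Preliminaries

Edges point right or up, and distances on the torus use the sup norm. For a vector-valued field $\theta$ on edges, $(\partial\theta)_v$ is the inflow minus the outflow at $v$. The *flux* $w(\theta)$ is the sum of $\theta_e$ over the edges from column $L_1-1$ to column $0$. Summation by parts gives
$$w(\theta)=\frac1{L_1}\sum_{e\ \mathrm{horizontal}}\theta_e-\frac1{L_1}\sum_v v_1\,(\partial\theta)_v,\qquad v_1\in\{0,\dots,L_1-1\}.\tag{A2}$$

The dual of a lattice $\Gamma\subset\mathbb R^r$ is $\Gamma^*=\{u:\langle u,\Gamma\rangle\subset\mathbb Z\}$. We quote three results.

**Proposition A.1** (Conway–Thompson; Theorem II.9.5 of [17]). *For all large $r$ there is a lattice $\Lambda=\Lambda^*\subset\mathbb R^r$ whose minimum distance $\lambda$ satisfies $\lambda^2\ge r/20$.*

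**Proposition A.2** (Banaszczyk [18]). *For any lattice in $\mathbb R^r$, the covering radius times the minimum distance of the dual is at most $r/2$. If a lattice point $a$ is drawn with weight $e^{-t|a|^2}$, then $\mathbb E\langle u,a\rangle^2\le |u|^2/(2t)$ for all $u$.*

**Proposition A.3** (Talagrand's inequality, in the form of [19]). *Let $S$ be a sum of independent centered vectors in $\mathbb R^r$, each of norm at most $U$. Put $v=\sup_{|u|=1}\mathbb E\langle u,S\rangle^2$. With probability at least $1-e^{-\tau}$,*
$$|S|=O\!\left(\sqrt{\mathbb E|S|^2}+\sqrt{v\tau}+U\tau\right).$$

Here and below, $O(\cdot)$ hides only absolute constants, independent of $r$.

Fix $\Lambda$ as in Proposition A.1, with basis $\mathbf b_1,\dots,\mathbf b_r$ and dual basis $\mathbf b_k^*$. Write $a_k=\langle\mathbf b_k^*,a\rangle$. By Proposition A.2, every point of $\mathbb R^r/\Lambda$ has a representative of norm at most $10\lambda$. We identify each such point with a shortest representative, breaking ties by a fixed rule.

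For a distribution $\nu$ on $\Lambda$, its *conjugate distribution* on $\mathbb R^r/\Lambda$ has density
$$\Big|\sum_{a\in\Lambda}\sqrt{\nu(a)}\,e^{2\pi i\langle a,\theta\rangle}\Big|^2 .$$

**Lemma A.1.** *For every $\sigma>0$ there is a symmetric distribution $\nu$ on $\Lambda$ with rational weights and finite support containing $0,\mathbf b_1,\dots,\mathbf b_r$, such that $\mathbb E_\nu\langle u,a\rangle^2\le\sigma^2|u|^2$ for all $u$. Its conjugate distribution satisfies $\mathbb E|\theta|^2\le r/\sigma^2$.*

*Proof.* First take $\nu(a)\propto e^{-2\pi|a|^2/\sigma^2}$. Proposition A.2 gives $\mathbb E\langle u,a\rangle^2\le\sigma^2|u|^2/(4\pi)$.

By Poisson summation, the conjugate density is proportional to $\big(\sum_{u\in\Lambda}e^{-\pi\sigma^2|\theta-u|^2}\big)^2$. This is the projection to $\mathbb R^r/\Lambda$ of the density on $\mathbb R^r$ proportional to
$$\sum_{u\in\Lambda}e^{-\pi\sigma^2|u|^2/2}\,e^{-2\pi\sigma^2|\theta-u/2|^2}.$$
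By Proposition A.2, this Gaussian mixture has second moment at most $r/(4\pi\sigma^2)+r/(4\pi\sigma^2)$. Passing to shortest representatives can only reduce it.

Both bounds hold with room to spare. They therefore survive truncation to a large ball and a close symmetric rational approximation. For the second bound, this uses Parseval's identity and the boundedness of $|\theta|$. ∎

### 2. The Code

Choose a list of $M_0$ vectors whose empirical distribution is $\nu$. Choose an even integer $h$ larger than every $|a_k|$ in the list, and an integer $N\ge2$.

An entry $a$ of the list places *tokens* at the ends of an edge as follows:

- It places one token of type $0$ at each end.
- For each $k=1,\dots,r$, it places $h+a_k$ tokens of type $k$ at the head and $h-a_k$ at the tail.

Each edge has one qubit for every list entry and every assignment of labels in $\{1,\dots,N\}$ to its tokens. There are always $2+2hr$ tokens, so each edge has $M=M_0N^{2+2hr}$ qubits.

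There is one $Z$ check for each triple $(v,k,i)$. It contains the qubits that place an odd number of tokens of type $k$ and label $i$ at $v$. Let $\mathcal C_1$ be the space of flip patterns that violate no check. The $X$ checks are the nonzero elements of $\mathcal C_1$ supported on one star or one plaquette. Let $\mathcal C_0$ be their span.

The logical bit $\ell(E)$ is the sum modulo two of $a_1$ over the flipped qubits on the cut that defines $w$.

**Lemma A.2.** *For $L_1,L_2\ge3$, we have $\mathcal C_1/\mathcal C_0\cong H_1(\mathbb T^2;\mathbb F_2^{r+1})$. Every class has a representative on the union of any one row and any one column. The functional $\ell$ vanishes on $\mathcal C_0$ and equals one on some element of $\mathcal C_1$ supported on a row. The distance is at least $\min(L_1,L_2)$.*

*Proof.* Let $\pi$ map the checks at one vertex to $\mathbb F_2^{r+1}$ by summing over labels. A flip pattern on one edge produces a pair $(x,y)$ of syndromes at its two ends. Since $h$ is even, a single qubit has $\pi x=\pi y=(1,a_1,\dots,a_r)$ modulo two.

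Pairs of qubits that differ in one label generate all of $\ker\pi\oplus\ker\pi$. Together with $a=0,\mathbf b_1,\dots,\mathbf b_r$, this shows that the attainable pairs are exactly those with $\pi x=\pi y$.

For $c\in\mathcal C_1$, let $\bar c_e$ be this common value on the edge $e$. Then $\bar c$ is a cycle. Conversely, every cycle $\bar c$ lifts to an element of $\mathcal C_1$ on the same edges: fix a linear right inverse $\iota$ of $\pi$ and realize the pair $(\iota\bar c_e,\iota\bar c_e)$ on each edge.

Elements of $\mathcal C_0$ give trivial cycles. Conversely, suppose $\bar c$ is trivial. After adding lifts of plaquettes, we may assume $\bar c=0$. The pattern on each edge then splits into two patterns, each producing a syndrome at only one end. Grouping these by vertex writes $c$ as a sum of $X$ checks on stars. This proves the isomorphism and the statements about representatives and $\ell$.

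A logical $X$ operator projects to a nontrivial cycle. A logical $Z$ operator overlaps oddly with the lift of some straight loop, and hence with all its parallel translates. Both therefore have weight at least $\min(L_1,L_2)$. ∎

We generate the noise by giving each edge a Poisson number of *jumps* with mean $K$. Each jump flips a uniformly random qubit of that edge. The qubits then flip independently with probability
$$p(K)=\tfrac12\big(1-e^{-2K/M}\big).\tag{A3}$$
The vector of a jump has law $\nu$, and its labels are independent and uniform. Let $n_e\in\Lambda$ be the sum of the vectors of the jumps on $e$. Then
$$\ell=\langle\mathbf b_1^*,w(n)\rangle \bmod 2.\tag{A4}$$
If $t_{v,k}$ counts the tokens of type $k$ at $v$, then $t_{v,0}$ is the number of adjacent jumps, and
$$t_{v,k}=h\,t_{v,0}+\langle\mathbf b_k^*,(\partial n)_v\rangle\qquad(k\ge1).\tag{A5}$$

### 3. Estimating a Flux from a Divergence with Rare Mistakes

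This subsection is the main technical step. Its constants do not depend on $r$.

**Lemma A.3.** *There are an absolute constant $\delta\in(0,1)$ and a function $m_*(V)$ with the following property. Let $\Gamma\subset\mathbb R^r$ be a lattice with minimum distance at least $\lambda$, and let $m_0\ge m_*(V)$. Let $\omega_e$ be independent random variables on the edges. Let $\theta_e\in\mathbb R^r$ be a function of $\omega_e$, and let $y_v\in(\partial\theta)_v+\Gamma$ be a function of the four $\omega_e$ adjacent to $v$. Assume that*

1. *$|\theta_e|\le m_0\lambda/5$ and $|y_v|\le m_0\lambda/5$;*
2. *$\mathbb E|\theta_e|^2\le V\lambda^2$, and $\mathbb E\langle u,\theta_e\rangle^2\le\delta\lambda^2|u|^2$ for all $u$;*
3. *$\mathbb P[y_v\ne(\partial\theta)_v]\le m_0^{-100}$.*

*Then there is a function $\hat w(y)$ such that, for every $u\in\Gamma^*$,*
$$\liminf\ \mathrm{Re}\,\mathbb E\,e^{2\pi i\langle u,\,w(\theta)-\hat w(y)\rangle}\ \ge\ e^{-2\pi^2\lambda^2|u|^2/\varrho}.$$

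*Proof.* Rescale so that $\lambda=1$. Call a field *$m$-local* if each of its values depends only on the $\omega_e$ within distance $m$. Values at pairwise distance greater than $2m$ are then independent. A *$d$-component* of a set of sites is a connected component when sites at distance at most $d$ are joined.

Put $m_{k+1}=m_k^6$. As long as $m_k\le\min(L_1,L_2)$, we construct a field $y^{(k)}$, computable from $y$, and a decomposition
$$y^{(k)}=\partial\theta^{(k)}+\kappa^{(k)},\qquad \theta^{(k)}=\theta+\alpha^{(1)}+\dots+\alpha^{(k)}.$$
The fields $\alpha^{(j)}$ and $\kappa^{(j)}$ will be $\Gamma$-valued, $m_j$-local and bounded by $m_j$, with
$$\mathbb P[\alpha^{(j)}_e\ne0]\le m_j^{-8},\qquad \mathbb P[\kappa^{(j)}_v\ne0]\le m_j^{-100}.\tag{A6}$$
The hypotheses give the case $k=0$, with $y^{(0)}=y$. For the inductive step, write $m=m_k$, $\kappa=\kappa^{(k)}$ and $R=m^5$.

*Step 1: measuring the mistakes.* Set $d_i=m^{4+i/2000}$ for $0\le i\le2000$. For $i<2000$, let $\chi_{x,i}$ equal one within distance $d_i$ of $x$ and zero beyond distance $d_{i+1}$. In between, let it be linear in the logarithm of the distance. Then
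$$\|\nabla\chi_{x,i}\|_2^2=O(1/\log m),\qquad \|\nabla\chi_{x,i}\|_\infty=O(m^{-4}).$$
The mean $\mathbb E\theta^{(k)}$ is deterministic, so the observer can compute
$$T_{x,i}=\sum_v\chi_{x,i}(v)\big(y^{(k)}-\partial\,\mathbb E\theta^{(k)}\big)_v=\sum_v\chi_{x,i}(v)\kappa_v+S_{x,i},$$
where $S_{x,i}=\sum_e(\nabla\chi_{x,i})_e\,(\theta^{(k)}_e-\mathbb E\theta^{(k)}_e)$. Call $x$ *flagged* if some $|T_{x,i}|\ge1/2$, and *noisy* if some $|S_{x,i}|\ge1/2$.

We bound $S_{x,i}$ by Proposition A.3 with $\tau=700\log m$. The contribution of $\theta$ is
$$O\big(\sqrt{V/\log m}+\sqrt\delta+m^{-3}\log m\big).$$
For $\alpha^{(j)}$, split the edges into $O(m_j^2)$ classes, each consisting of independent terms. Since $\mathbb E|\alpha_e^{(j)}|^2\le m_j^{-6}$, each class contributes $O(m_j^{-3}+m_jm^{-4}\log m)$. The total over all classes and all $j\le k$ is $O(m_1^{-1}+m^{-1}\log m)$.

For small $\delta$ and large $m_*(V)$, these bounds sum to less than $1/2$. A union bound over the classes and over $i$ gives
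$$\mathbb P[x\text{ is noisy}]\le m^{-650}.\tag{A7}$$

*Step 2: the correction.* Call a ball of radius $2m$ a *blob*. For each $40R$-component $F$ of the flagged sites with diameter at most $300R$, the observer looks for a $\Gamma$-valued field with these properties:

- It is bounded by $m$.
- Its support is covered by six blobs and lies within $12R$ of $F$.
- Subtracting it from $y^{(k)}$ leaves no flagged site within $13R$ of $F$.

If such fields exist, the observer subtracts the first one in a fixed order. Corrections for different components affect the statistics of disjoint sets of sites. Call the result $y^{(k+1)}=\partial\theta^{(k)}+\kappa'$. Then $|\kappa'|\le2m$.

The next operation is used only in the analysis. Call an $R$-component of $\operatorname{supp}\kappa'$ *removable* if it has diameter at most $50R$, has at most $m^3$ sites, and the values of $\kappa'$ on it sum to zero. Route these values along shortest paths to one site of the component. This gives a $\Gamma$-valued flow, bounded by $2m^4$, whose divergence is $\kappa'$ restricted to the component.

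Let $\alpha^{(k+1)}$ be the sum of these flows, and put $\kappa^{(k+1)}=\kappa'-\partial\alpha^{(k+1)}$. Distinct components are more than $R$ apart, so each edge is used by $O(1)$ of them. Both new fields are thus $O(R)$-local and bounded by $O(m^4)$, and both bounds are below $m_{k+1}$.

*Step 3: the correction usually succeeds.* Call $v$ *good* if, within distance $1000R$ of $v$, no site is noisy and $\operatorname{supp}\kappa$ is covered by six blobs. We show that $\kappa_v^{(k+1)}=0$ when $v$ is good.

Within $999R$ of $v$, every flagged site lies within $R$ of one of these blobs. Hence at most six components $F$ come within $300R$ of $v$, and each has diameter at most $300R$.

For such an $F$, consider $\kappa$ restricted to those $2R$-components of its support that come within $R$ of $F$. Each of them has diameter at most $11R$, so this field has the first two properties of Step 2. To check the third, take $x$ within $13R$ of $F$. The ball of radius $R$ about $x$ meets at most one $2R$-component. If that component was subtracted, the new statistics are $S_{x,i}$, so $x$ is not flagged. Otherwise the statistics are unchanged. In that case $x$ was not flagged, since a flagged $x$ would belong to $F$ and lie within $R$ of a subtracted component.

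So a correction is found for each such $F$. Afterwards, within $200R$ of $v$, no site is flagged and $\operatorname{supp}\kappa'$ is covered by $6+36=42$ blobs.

Suppose $\kappa'_v\neq0$, and let $G$ be the $R$-component of $v$ in $\operatorname{supp}\kappa'$. It has diameter at most $50R$ and at most $m^3$ sites. Every distance between points of $G$ is within $4m$ of one of at most $\binom{42}2+1=862$ numbers. These distances meet at most $1724$ of the $2000$ intervals $(d_i,d_{i+1}]$. Choose an interval that they miss.

Since $d_{i+1}\ge2d_i$, being within distance $d_i$ is an equivalence relation on $G$. For $x\in G$, the sum of $\kappa'$ over the class of $x$ is exactly $\sum_z\chi_{x,i}(z)\kappa'_z$. This vector belongs to $\Gamma$. Its norm is less than one, because $x$ is neither noisy nor flagged after the correction. It is therefore zero. Thus $G$ is removable, and $\kappa_v^{(k+1)}=0$.

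If $v$ is not good, its neighborhood contains a noisy site, or seven points of $\operatorname{supp}\kappa$ at pairwise distance greater than $2m$. By independence and Eqs. (A6) and (A7),
$$\mathbb P[\kappa_v^{(k+1)}\ne0]\le O(R^2m^{-650})+O(R^2m^{-100})^7\le m^{-600}=m_{k+1}^{-100}.$$
Similarly, $\alpha_e^{(k+1)}\ne0$ requires a noisy site or a point of $\operatorname{supp}\kappa$ within $O(R)$ of $e$. This has probability $O(R^2m^{-100})\le m_{k+1}^{-8}$. The induction is complete.

*Step 4: the estimator.* Let $k$ be the last level, so that $m_k^6>\min(L_1,L_2)$. By Eq. (A6), $\kappa^{(k)}$ vanishes everywhere with probability $1-o(1)$. Define
$$\hat w=\frac1{L_1}\sum_{e\ \mathrm{horizontal}}\mathbb E\theta_e^{(k)}-\frac1{L_1}\sum_vv_1\,y_v^{(k)},\qquad \zeta=\frac1{L_1}\sum_{e\ \mathrm{horizontal}}\big(\theta_e^{(k)}-\mathbb E\theta_e^{(k)}\big).$$
When $\kappa^{(k)}=0$, Eq. (A2) gives $w(\theta)-\hat w\equiv\zeta$ modulo $\Gamma$.

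Measure $L^2$ norms in units of $|u|\sqrt{L_2/L_1}$. The field $\theta$ contributes at most $\sqrt\delta$ to the norm of $\langle u,\zeta\rangle$. Splitting into independent classes as before, $\alpha^{(j)}$ contributes $O(m_j^{-1})$. The total is at most one, and the tail over $j>J$ tends to zero as $J\to\infty$, uniformly in the system size.

For fixed $J$, the remaining part is a normalized sum of uniformly bounded variables with a bounded range of dependence. Its cumulants of order three and higher tend to zero. Every subsequential limit of $\langle u,\zeta\rangle$ is therefore a centered Gaussian of variance at most $|u|^2/\varrho$. Its characteristic function gives the claim. ∎

### 4. Some Logical Uncertainty Survives

**Lemma A.4.** *There are absolute constants $\sigma$ and $K_-$ such that, for every $r$ as in Proposition A.1 and every $N$, the noise with $K=K_-$ satisfies*
$$\liminf\,2\sqrt{\epsilon(1-\epsilon)}\ge e^{-2\pi^2\lambda^2|\mathbf b_1|^2\varrho}.$$

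*Proof.* Give the observer the number of jumps on each edge, the vectors of all jumps except the first on each edge, and $\partial n$. By Eq. (A5), these determine all token counts. The labels are independent and uniform, so the syndrome adds no further information about $\ell$.

Let $n'$ be the field of first jumps. Given the jump numbers, its entries are independent. They have law $\nu$ on occupied edges and equal zero on empty ones. Let $P(z,w)$ be the conditional law of $(\partial n',w(n'))$, and put
$$\mathcal F=\sum_{z,w}\sqrt{P(z,w)P(z,w+\mathbf b_1)}.$$
Adding $\mathbf b_1$ to $w$ flips $\ell$. Let $\phi$ be the informed observer's posterior probability that $\ell=1$. The Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E\mathcal F\le\mathbb E\,2\sqrt{\phi(1-\phi)}\le2\sqrt{\epsilon(1-\epsilon)}.\tag{A8}$$

Let $\psi\in\ell^2(\Lambda^{\mathrm{edges}})$ be the square root of the conditional law of $n'$. Its Fourier transform is a function of angles $\theta_e\in\mathbb R^r/\Lambda$. Multiplication by $e^{2\pi i\sum_e\langle j_e,\theta_e\rangle}$ corresponds to the shift $n'\mapsto n'+j$.

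Let $y$ be the field of circulations of $\theta$ around plaquettes, reduced modulo $\Lambda$. Let $W(\theta)$ be the sum of $\theta_e$ along one row. For any measurable function $\hat w$, consider multiplication by
$$\Theta(\theta)=e^{2\pi i\langle\mathbf b_1,\,W(\theta)-\hat w(y)\rangle}.$$
A bounded function of $y$ is a strong limit of combinations of shifts by plaquette boundaries. It therefore preserves each subspace with fixed $(\partial n',w(n'))$. The factor containing $W$ shifts $n'$ by $\mathbf b_1$ along a row. Thus $\Theta$ is a unitary that maps the subspace $(z,w)$ into the subspace $(z,w+\mathbf b_1)$, and so $|\langle\psi|\Theta|\psi\rangle|\le\mathcal F$.

Averaging over the jump numbers gives $|\mathbb E\,\Theta(\theta)|\le\mathbb E\mathcal F$. In this average the $\theta_e$ are independent. Each is uniform with probability $e^{-K_-}$ and otherwise has the conjugate distribution of $\nu$. By Lemma A.1,
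$$\mathbb E|\theta_e|^2\le\eta\lambda^2,\qquad \eta=20/\sigma^2+100e^{-K_-}.$$

On the dual square lattice, circulation becomes divergence, $W$ becomes a flux, and $L_1$ and $L_2$ exchange roles. We apply Lemma A.3 there, with $\Gamma=\Lambda$, $V=1$ and $m_0=\max(m_*(1),50)$.

Hypothesis 1 holds because shortest representatives have norm at most $10\lambda$. If the four angles around a plaquette all have norm below $\lambda/8$, their sum is its own shortest representative. By Markov's inequality, this fails with probability at most $256\eta$. Choose $\sigma$ and $K_-$ so that $\eta\le\delta$ and $256\eta\le m_0^{-100}$. These choices do not depend on $r$ or $N$. Lemma A.3 with $u=\mathbf b_1$, together with Eq. (A8), proves the claim. ∎

### 5. Some Logical Information Survives

**Lemma A.5.** *Fix $\sigma$ and $K_+$. If $r$ is large enough, and $N$ is large enough given the other parameters, then the noise with $K=K_+$ satisfies*
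$$\liminf\,(1-2\epsilon)\ge e^{-\pi^2\lambda^2|\mathbf b_1^*|^2/(2\varrho)}.$$

*Proof.* Let $\tilde t_{v,k}$ count the violated checks of type $k$ at $v$. It has the same parity as $t_{v,k}$, and equals $t_{v,k}$ unless two tokens of that type at $v$ share a label. By Eq. (A5), the observable
$$\tilde y_v=\sum_{k=1}^r(\tilde t_{v,k}-h\,\tilde t_{v,0})\,\mathbf b_k$$
belongs to $(\partial n)_v+2\Lambda$. It equals $(\partial n)_v$ unless there is a collision at $v$. The law of the token counts does not depend on $N$, so the collision probability tends to zero as $N\to\infty$.

We apply Lemma A.3 with $\Gamma=2\Lambda$, letting $\omega_e$ record the jumps on $e$. Since $\nu$ is symmetric, $\mathbb E\langle u,n_e\rangle^2\le K_+\sigma^2|u|^2$. Choose $r$ so that $2K_+\sigma^2\le\delta r/20$, which is at most $\delta\lambda^2$. Set $V=20K_+\sigma^2$.

It remains to truncate. Put $\theta_e=n_e$ if $|n_e|\le m_0\lambda/20$, and put $y_v=\tilde y_v$ if $|\tilde y_v|\le m_0\lambda/5$. In the remaining cases use a shortest representative modulo $2\Lambda$, which has norm at most $20\lambda$.

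The probability that $n_e$ is truncated decays faster than any power of $m_0$, and $|\theta_e|\le|n_e|$. Taking $m_0$ large and then $N$ large therefore gives all three hypotheses.

Take $u=\mathbf b_1^*/2\in\Gamma^*$. By Eq. (A4), $e^{2\pi i\langle u,w(\theta)\rangle}=(-1)^\ell$. Since $\hat w$ is a function of the syndrome,
$$1-2\epsilon=\mathbb E\big|\mathbb E[(-1)^\ell\,|\,s]\big|\ \ge\ \big|\mathbb E\,(-1)^\ell e^{-2\pi i\langle u,\hat w\rangle}\big|.$$
Lemma A.3 completes the proof. ∎

### 6. Proof of Theorem 1 (formally Theorem A.1)

*Proof.* Take $\sigma$ and $K_-$ from Lemma A.4, and set $K_+=2DK_-$. Then choose $r$ and $N$ as in Lemma A.5. Put $p_\pm=p(K_\pm)$. By Eq. (A3), $p_+\ge Dp_-$ once $N$ is large. Lemma A.2 gives the stated properties of the code.

The error probability is nondecreasing in each flip rate up to $1/2$, because an observer can simulate additional independent flips. Hence Lemma A.4 applies to all rates in $[p_-,1/2]$, and Lemma A.5 applies to all rates in $[0,p_+]$. Together they give Eq. (A1), uniformly over the allowed rates. ∎

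Equation (A1) also holds for depolarizing noise of strength $p\in[3p_-,3p_+/2]$, an interval of positive length when $D>2$. Ignoring the $X$ checks leaves bit flips of rate $2p/3\le p_+$. Revealing the $Z$ component of every error leaves independent bit flips with rates in $[p/3,1/2]$.

## Appendix B: CMI in the Intermediate Phase

Take the code of Theorem A.1 on an $L\times L$ torus. We call its qubits *data qubits*, and place each ancilla at the center of its star or plaquette.

**Theorem B.1.** *There is $c>0$ such that the following holds for $\mathcal B[\rho_\beta]$, for all large $L$ and all $\beta$ with $p=1/(1+e^{2\beta})\in[p_-,p_+]$.*

*(a) For some data qubit $A$, with $B$ the other qubits within distance $L/4$ and $C$ the rest, $I(A:C|B)\ge c/L^2$.*

*(b) If $A$ and $C$ are the data qubits on the horizontal edges of two rows at distance $\lfloor L/2\rfloor$, and $B$ is the rest, then $I(A:C|B)\ge c$.*

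### 1. Preliminaries

Let $\mathsf M$ be the adjacency matrix between data qubits and ancillas, so that $\operatorname{Im}\mathsf M=\mathcal C_0$. The amplitude of the cluster state at $X$-basis outcomes $(x,x')$ is proportional to
$$\sum_{u,v}(-1)^{u\cdot \mathsf Mv+u\cdot x+v\cdot x'}.$$
Its modulus is constant on $\operatorname{Im}\mathsf M\times\operatorname{Im}\mathsf M^T$ and zero elsewhere.

The Gibbs state is obtained by applying independent $Z$ errors with probability $p$ [4], and these flip the outcomes. Hence $\mathcal B[\rho_\beta]$ is a classical distribution in which data and ancilla outcomes are independent. The data outcomes are
$$Y=X+E,$$
with $X$ uniform on $\mathcal C_0$ and $E$ the bit-flip noise. In particular, $s(Y)=s(E)$ and $\ell(Y)=\ell(E)$. CMI is additive over independent systems and nonnegative, so it suffices to lower-bound the CMI of $Y$.

### 2. Proof of Theorem 2 (formally Theorem B.1)

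*Proof.* (a) Let $\phi(s)=\mathbb P[\ell=1\,|\,s]$. Then $g(E)=|\ell(E)-\phi(s(E))|$ is the posterior probability of the wrong value. Moving the cut changes $\ell$ by a sum of checks, so $g$ does not depend on the position of the cut.

Put $\mu=\mathbb Eg=\mathbb E\,2\phi(1-\phi)$. Then $\mathbb Eg^2=\mu/2$ and $\epsilon\le\mu\le2\epsilon(1-\epsilon)$. Let $\nabla_q$ denote the change under flipping qubit $q$. The Efron–Stein inequality gives
$$\sum_qp(1-p)\,\mathbb E(\nabla_qg)^2\ \ge\ \operatorname{Var}g=\mu(\tfrac12-\mu)\ \ge\ \tfrac12\,\epsilon(1-2\epsilon)^2.\tag{B1}$$

Fix $A=\{q\}$ and move the cut into $C$. Then $\ell$ is a function of $Y_C$, and $|\nabla_qg|=|\nabla_q\phi|$.

Let $X'$ be independent and uniform on the elements of $\mathcal C_1$ supported in $C$, and put $\tilde Y=Y+X'$. For large $L$, the region $C$ contains a row and a column, so $X+X'$ is uniform on $\mathcal C_1$ by Lemma A.2. Hence $\mathbb P[\ell(E)=1\,|\,\tilde Y]=\phi(s)$. Data processing, the chain rule and Pinsker's inequality give
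$$I(Y_A:Y_C|Y_B)\ \ge\ I(Y_A:\ell(E)\,|\,\tilde Y_{BC})\ \ge\ 2\,\mathbb E\operatorname{Var}(\phi\,|\,\tilde Y_{BC}).$$
Given $\tilde Y_{BC}$, both values of $Y_q$ have probability at least $p$. The right side is therefore at least $2p(1-p)\,\mathbb E(\nabla_qg)^2$.

There are $2ML^2$ data qubits. By Eq. (B1), one of them satisfies
$$I(A:C|B)\ge\frac{\epsilon(1-2\epsilon)^2}{2ML^2}.$$
Theorem A.1 with $\varrho=1$ bounds the numerator below by a positive constant.

(b) By Lemma A.2, there is $\gamma_A\in\mathcal C_1$ supported in $A$ with $\ell(\gamma_A)=1$. Its translate $\gamma_C$ in $C$ satisfies $\gamma_A+\gamma_C\in\mathcal C_0$.

The law $P$ of $Y$ is invariant under $\mathcal C_0$, so $P_{AB}$ is invariant under adding $\gamma_A$. The same is then true of $Q=P_{AB}P_{BC}/P_B$. Under $Q$, the bit $\ell$ is therefore uniform given $s$. Data processing and Pinsker's inequality give
$$I(Y_A:Y_C|Y_B)=D(P\|Q)\ \ge\ \ln2-H(\ell\,|\,s)\ \ge\ \tfrac12(1-2\epsilon)^2,$$
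which is bounded below by Theorem A.1. ∎

### 3. Comparison with Earlier Work

The closest phenomenon is the information-critical phase proposed for $\mathbb Z_q$ toric codes with $q\ge5$ [10]. There the large alphabet protects an emergent current, as in the clock model [14]. Other routes to critical behavior use heralded noise [11], coherent errors [12], or channels other than dephasing [13]. Our code has only Pauli checks, and its noise consists of identical independent bit flips. This is what allows the noise to be realized as the temperature of a cluster state.

Several tools are adapted from elsewhere. The lattice mechanism is that of Ref. [15]. The treatment of rare charges scale by scale follows the spirit of Fröhlich and Spencer [20] and of hierarchical decoders [21]. Related inference problems for continuous variables are studied in Refs. [22,23]. Lemma A.4 uses the familiar principle that information about a conjugate variable forces uncertainty [24].

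## References

[1] S. Sang and T. H. Hsieh, Phys. Rev. Lett. **134**, 070403 (2025).

[2] Y. Zhang and S. Gopalakrishnan, *Conditional Mutual Information and Information-Theoretic Phases of Decohered Gibbs States*, arXiv:2502.13210.

[3] A. D. Kim, T. H. Yang, and J. Y. Lee, arXiv:2611.26626.

[4] R. Raussendorf, S. Bravyi, and J. Harrington, Phys. Rev. A **71**, 062313 (2005).

[5] E. Dennis, A. Kitaev, A. Landahl, and J. Preskill, J. Math. Phys. **43**, 4452 (2002).

[6] A.-R. Negari, T. D. Ellison, and T. H. Hsieh, arXiv:2412.00193.

[7] J.-P. Tillich and G. Zémor, Combin. Probab. Comput. **9**, 465 (2000).

[8] Y. F. Zhang and S. Gopalakrishnan, arXiv:2511.01976.

[9] T.-H. Yang, A. D. Kim, A. Vijay, and J. Y. Lee, arXiv:2610.22357.

[10] A. Vijay and J. Y. Lee, *Information Critical Phases under Decoherence*, preprint (2025); R. Mukherjee and S. Trebst, arXiv:2607.18374.

[11] A.-R. Negari, S. Sahu, J. Behrends, B. Béri, and T. H. Hsieh, arXiv:2601.10792.

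[12] A.-R. Negari, S. Sahu, J. Behrends, B. Béri, and T. H. Hsieh, arXiv:2611.03811.

[13] S. W. Yan, Y. Bao, and S. Vijay, arXiv:2610.40567.

[14] J. V. José, L. P. Kadanoff, S. Kirkpatrick, and D. R. Nelson, Phys. Rev. B **16**, 1217 (1977).

[15] E. Plamadeala, M. Mulligan, and C. Nayak, Phys. Rev. B **90**, 241101(R) (2014).

[16] A. A. Kovalev and L. P. Pryadko, Phys. Rev. A **87**, 020304(R) (2013).

[17] J. Milnor and D. Husemoller, *Symmetric Bilinear Forms* (Springer, 1973).

[18] W. Banaszczyk, Math. Ann. **296**, 625 (1993).

[19] T. Klein and E. Rio, Ann. Probab. **33**, 1060 (2005).

[20] J. Fröhlich and T. Spencer, Commun. Math. Phys. **81**, 527 (1981).

[21] S. Bravyi and J. Haah, Phys. Rev. Lett. **111**, 200501 (2013).

[22] E. Abbe, L. Massoulié, A. Montanari, A. Sly, and N. Srivastava, Math. Stat. Learn. **1**, 227 (2018).

[23] C. Garban and A. Sepúlveda, *Statistical reconstruction of the Gaussian free field and KT transition*, arXiv:2002.12284.

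[24] J. M. Renes, IEEE Trans. Inf. Theory **64**, 577 (2018).
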